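\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\def\Hc{\mathcal{H}}
\def\Cc{\mathcal{C}}
\def\Ac{\mathcal{A}}
\def\Rc{\mathcal{R}}
\def\Lc{\mathcal{L}}
\def\Ss{\mathbb{S}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\lt{\tilde\lambda}
\def\NT{\mathrm{NT}}
\def\done{\hfill$\square$\par\medskip}

\title{Exact Uniform Generalization Bounds for Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinitely wide neural networks are known to generalize uniformly over the sphere when the target lies in the reproducing kernel Hilbert space (RKHS) of their neural tangent or random feature kernel. We determine the minimax uniform error in this setting, including its constant, for every dimension, depth and power of the ReLU activation. It is asymptotic to $\omega_n/2$ for an explicit sequence $\omega_n$, and it is attained by a pointwise combination of three networks with different regularization. We also determine the best constant among methods that are linear in the labels, as a single network in the kernel regime is. That constant is strictly larger in every dimension but one. Along the way we find the exact asymptotics of the maximal information gain and of greedy maximum variance sampling. Finally, for networks with at least three layers we remove the RKHS assumption: one network attains the minimax uniform rate on every H\"older class whose order is below the decay exponent of the eigenvalues. On these classes the result improves RKHS-based guarantees by a power of the sample size.
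\end{abstract}

\section{Introduction}

A bound on the average test error of a neural network leaves open how badly it can fail at a single input. Suppose that we observe $y_i=f(x_i)+\epsilon_i$ at $n$ points of the sphere $\Ss^{d-1}$, $d\ge2$, and fit a model $\hat f$. We study the uniform error $\|f-\hat f\|_\infty$.

In the infinite width limit, regularized training reduces to kernel ridge regression with the neural tangent (NT) kernel \citep{jacot}, or with the random feature (RF) kernel if only the last layer is trained. For the activation $\max(0,u)^s$, $s\in\{1,2,\dots\}$, put
\[
D=d-1,\qquad \nu=\begin{cases}s-\frac12&\text{(NT)},\\ s+\frac12&\text{(RF)},\end{cases}\qquad q=2\nu+D,\qquad p=\frac Dq .
\]
\citet{source} considered targets in the RKHS of the kernel, and inputs chosen greedily to maximize the posterior variance. Their main theorem bounds the uniform error by $O((\log n/n)^{\nu/q}\sqrt{\log n})$. The last factor can now be removed by tuning the ridge parameter and using the information gain bounds of \citet{janz}. Two questions remain. What is the smallest possible error, and does a network attain it? What happens if the RKHS assumption, which asks for more than $D/2$ derivatives, is dropped?

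\subsection{Contributions}

Theorem~\ref{thm:main} answers the first question. For an explicit sequence $\omega_n\asymp(\log n/n)^{\nu/q}$, the minimax error over all estimators and all deterministic choices of inputs is asymptotic to $\omega_n/2$. Over linear estimators it is asymptotic to $p^p(1-p)^{1-p}\omega_n$. A single network can therefore be asymptotically minimax if and only if $d-1=2\nu$, whereas three networks suffice in every dimension. The underlying reason is that a target in the RKHS can cause a large bias at only a few locations, and the noise is unlikely to be extreme at those locations.

Theorem~\ref{thm:holder} answers the second question for networks with at least three layers. The procedure of \citet{source}, with a suitable ridge parameter, attains the minimax rate on the H\"older--Zygmund class $\Cc^\alpha$ for every $0<\alpha<q$. At $\alpha=\nu$ this gives the RKHS rate with $D/2$ fewer derivatives, now measured in the supremum norm. For $\alpha>\nu$ the rate is polynomially faster.

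Both theorems use a complete expansion of the eigenvalues (Proposition~\ref{prop:eig}) and an exact analysis of greedy sampling (Theorem~\ref{thm:mig}). Table~\ref{tab} gives a summary. All proofs are in the appendices.

\begin{table}[h]
\centering\small
\caption{Results for NT and RF kernels at a fixed confidence level. The constants $C_\kappa$ and $\omega_n$ are given in \eqref{eq:C} and \eqref{eq:omega}.}\label{tab}
\begin{tabular}{lcc}
\toprule
&\citet{source}&This paper\\
\midrule
Maximal information gain, fixed $\lambda$&$O(n^p(\log n)^{1-p})$&$\sim\frac12C_\kappa(n/\lambda^2)^p$\\
RKHS ball, best estimator&$O(\omega_n\sqrt{\log n})$&$\sim\frac12\omega_n$\\
RKHS ball, best linear estimator&$O(\omega_n\sqrt{\log n})$&$\sim p^p(1-p)^{1-p}\omega_n$\\
$\Cc^\alpha$ ball, $0<\alpha<q$, depth $\ge3$&not considered&$O((\log n/n)^{\alpha/(2\alpha+D)})$\\
\bottomrule
\end{tabular}
\end{table}

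\section{Neural Networks in Kernel Regimes}

For $x,x'\in\Ss^{d-1}$ and $s\ge0$, define
\[
\kappa_s(x^\top x')=\frac{2}{(2s-1)!!}\,\E_{w\sim N(0,I_d)}\big[(w^\top x)_+^s(w^\top x')_+^s\big],
\]
where $(\cdot)_+^0$ is the step function. Then $\kappa_0(u)=1-\arccos(u)/\pi$, $\kappa_s(1)=1$ and $\kappa_s(-1)=0$. By \citet[Lemma 1]{source},
\begin{equation}\label{eq:der}
\kappa_s'=\chi\,\kappa_{s-1},\qquad \chi=\frac{s^2}{2s-1}\qquad(s\ge1).
\end{equation}
The RF and NT kernels of a two layer network are $\kappa^2_s=\kappa_s$ and $\kappa^2_{\NT,s}(u)=u\kappa_s'(u)+\kappa_s(u)$, with superscripts denoting depth. For $l\ge3$ layers,
\[
\kappa_s^l=\kappa_s\circ\kappa_s^{l-1},\qquad
\kappa^l_{\NT,s}=\vartheta\,\kappa^{l-1}_{\NT,s}\cdot(\kappa_s'\circ\kappa_s^{l-1})+\kappa_s^l .
\]
We allow any fixed $\vartheta>0$. This covers the usual normalization $\vartheta=1$ and the choice $\vartheta=2/(2s-1)!!$ of \citet{source}.

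Throughout, $\kappa$ is one of these kernels and $\Hc$ is its RKHS. The parameters $d,s,l$ are fixed. As in the earlier paper, the trained network is the infinite width predictor
\[
\hat f_\lambda(x)=\sum_{i=1}^nw_i(x)y_i,\qquad w(x)=(\mathbf K_n+\lambda^2I)^{-1}\mathbf k_n(x),
\]
where $\mathbf K_n=[\kappa(x_i^\top x_j)]_{i,j}$ and $\mathbf k_n(x)=[\kappa(x^\top x_i)]_i$. The posterior variance is $\sigma_n^2(x)=\kappa(1)-\mathbf k_n(x)^\top w(x)$, and we set $\bar\sigma_n=\max_x\sigma_n(x)$.

The \emph{greedy} dataset with parameter $\lambda$ has inputs $x_i\in\arg\max_x\sigma_{i-1}(x)$, with ties broken deterministically. The \emph{uniform} dataset has independent inputs drawn from the uniform probability measure $\mu$. In both cases the inputs do not depend on the labels. Further notation is collected in Appendix~\ref{app:not}.

\section{The RKHS of the Neural Kernels}

Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. Let $P_k$ be the corresponding Gegenbauer polynomial, normalized by $P_k(1)=1$. The Mercer decomposition with respect to $\mu$ is
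\[
\kappa(u)=\sum_{k\ge0}\lt_kN_kP_k(u).
\]
We need the leading coefficient of $\lt_k$ for Theorem~\ref{thm:main}, and lower order terms for Theorem~\ref{thm:holder}.

Let $\beta_0=\sqrt2/\pi$ and $\beta_s=2s^2\beta_{s-1}/(4s^2-1)$. For the RF kernel, set $A_2=A_2'=\beta_s$ and
\[
A_l=\chi A_{l-1}+\beta_s\chi^{(l-2)\nu},\qquad A_l'=\kappa_s'(\kappa_s^{l-1}(-1))A'_{l-1}.
\]
For the NT kernel, set $A_2=A_2'=\chi\beta_{s-1}$ and
\[
A_l=\vartheta\chi\big(A_{l-1}+\kappa^{l-1}_{\NT,s}(1)\beta_{s-1}\chi^{(l-2)\nu}\big),\qquad A_l'=\vartheta\kappa_s'(\kappa_s^{l-1}(-1))A'_{l-1}.
\]

\begin{proposition}\label{prop:eig}
Along the even integers, and along the odd integers, $k^q\lt_k$ has a complete asymptotic expansion in nonnegative integer powers of $1/k$. Its limits $a_+$ (even $k$) and $a_-$ (odd $k$) are, in some order,
\[
\frac{2^\nu\Gamma(D)\Gamma(q/2)}{\Gamma(D/2)\,|\Gamma(-\nu)|}\,(A_l\pm A_l').
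\]
If $l\ge3$, then $a_+$, $a_-$ and all the $\lt_k$ are positive.
\end{proposition}

\noindent\emph{Proof Sketch.} Following \citet{bietti}, we expand $\kappa$ at $\pm1$. After subtracting finitely many powers $(1\pm u)^{\nu+j}$, whose eigenvalues are explicit, the remainder is as smooth as we wish. See Appendix~\ref{app:eig}.\done

It follows that $\Hc$ embeds in the Sobolev space $H^{q/2}$. When $l\ge3$ the two spaces coincide and their norms are equivalent. The architecture enters our asymptotic formulas through $p$ and
\begin{equation}\label{eq:C}
C_\kappa=\frac{\pi\,(a_+^p+a_-^p)}{D!\,\sin(\pi p)} .
\end{equation}

\section{Maximal Information Gain of the Neural Kernels}

The maximal information gain is $\gamma_\kappa(n)=\sup_{x_1,\dots,x_n}\frac12\log\det(I+\lambda^{-2}\mathbf K_n)$. Define
\[
\Phi(\tau)=\sum_{k\ge0}N_k\log(1+\tau\lt_k).
\]

\begin{theorem}\label{thm:mig}
Let $\tau=n/\lambda^2$. Then $\gamma_\kappa(n)\le\frac12\Phi(\tau)$, and every choice of inputs satisfies $\bar\sigma_n^2\ge\Phi'(\tau)$. If $\lambda=\lambda_n$ is such that $\tau\to\infty$ and $\tau^p=o(n)$, then the greedy dataset attains both bounds asymptotically, and
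\[
\gamma_\kappa(n)\sim\tfrac12C_\kappa\tau^p,\qquad \bar\sigma_n^2\sim p\,C_\kappa\tau^{p-1}\quad\text{for the greedy dataset}.
\]
\end{theorem}

\noindent\emph{Proof Sketch.} The two inequalities come from convexity and rotational invariance. By the second one, each greedy step gains at least about the corresponding increment of $\Phi/2$. The first one leaves no room for larger gains. See Appendix~\ref{app:mig}.\done

\section{Uniform Bounds on the Generalization Error}

\begin{assumption}\label{ass}
The $\epsilon_i$ are independent of each other and of the inputs, and $\E e^{t\epsilon_i}\le e^{R^2t^2/2}$ for all real $t$.
\end{assumption}

The noise level $R>0$ and the radius $B>0$ used below are fixed. ``With high probability'' means with probability tending to one, uniformly over the admissible targets and noise distributions.

\subsection{Implicit Error Bounds}

For $f\in\Hc$, write $f-\hat f_\lambda=e-Z$, where $Z(x)=\sum_iw_i(x)\epsilon_i$ is the noise term and $e$ is the bias. Let $b(x)$ be the largest value of $|e(x)|$ over the unit ball of $\Hc$. As in \citet{simple},
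\begin{equation}\label{eq:split}
b(x)^2+\lambda^2\|w(x)\|^2=\sigma_n^2(x).
\end{equation}
The next two lemmas control the noise on a given set, and the size of the set on which the bias is large. They are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:noise}
Fix the inputs, and suppose that $\bar\sigma_n\le r^\nu$ with $r\le1$. Let $S$ be a fixed set covered by $N$ caps of radius $r$, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, every $x\in S$ satisfies
\[
|Z(x)|\le R\sqrt{2\Lc}\,\big(\|w(x)\|+C\eta^{1/2}r^\nu/\lambda\big),\qquad \Lc=\log(CN\eta^{-D}/\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $h,t\in(0,1)$. If $\|e\|_\Hc\le1$, $\|e\|_\infty\le h^\nu$ and $\|e\|_2\le h^{q/2}$, then the set $\{|e|>th^\nu\}$ can be covered by $Ct^{-2d}$ caps of radius $h$.
\end{lemma}

\subsection{Exact Error Bounds}

Define
\begin{equation}\label{eq:omega}
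\lambda_0^2=\frac{2p^2R^2\log n}{(1-p)B^2},\qquad
\omega_n=B\sqrt{C_\kappa}\left(\frac{2p^2R^2\log n}{(1-p)B^2\,n}\right)^{\nu/q}.
\end{equation}
Put $z=\sqrt{2p\log n}$, $\Lambda=\log\log n$ and $m=\lceil n/\Lambda\rceil$. The \emph{mixed} dataset has $n-m$ greedy inputs with parameter $\lambda_0$, followed by $m$ uniform inputs.

Train three networks $\hat f_0,\hat f_+,\hat f_-$ on the same data, with parameters $\lambda_0^2$ and $\lambda_\pm^2=\lambda_0^2\Lambda^{\pm1/p}$. Let $w^0(x)$ be the weight vector of $\hat f_0$. Let $[t]_c$ be the point of $[-c,c]$ nearest to $t$. The combined predictor is
\begin{equation}\label{eq:est}
\hat f^\star(x)=\begin{cases}
\hat f_-(x)&\text{if }|\hat f_0(x)-\hat f_+(x)|>Rz\|w^0(x)\|+\omega_n/\log\Lambda,\\[2pt]
\hat f_+(x)+\big[\hat f_-(x)-\hat f_+(x)\big]_{\omega_n/2}&\text{otherwise.}
\end{cases}
\end{equation}

For the lower bounds, take the noise to be $N(0,R^2)$. Let $\Rc_n(\delta)$ be the infimum of all $r$ for which some deterministic inputs $x_1,\dots,x_n$ and some estimator $\hat f$ satisfy
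\[
\sup_{\|f\|_\Hc\le B}\Pb_f\big(\|f-\hat f\|_\infty>r\big)\le\delta .
\]
Define $\Rc_n^{\rm lin}(\delta)$ in the same way for estimators that are deterministic linear functions of the labels.

\begin{theorem}\label{thm:main}
Let $\kappa$ be an NT or RF kernel with $l\ge2$. For every fixed $\delta\in(0,\frac12)$,
\[
\Rc_n(\delta)\sim\tfrac12\,\omega_n,\qquad \Rc_n^{\rm lin}(\delta)\sim p^p(1-p)^{1-p}\,\omega_n .
\]
Moreover, under Assumption~\ref{ass} and for $\|f\|_\Hc\le B$, the following hold with high probability.
\begin{enumerate}
\item[(i)] On the greedy dataset with parameter $\lambda_0$, $\|f-\hat f_{\lambda_0}\|_\infty\le(1+o(1))\,\omega_n$.
\item[(ii)] On the mixed or the uniform dataset, $\|f-\hat f^\star\|_\infty\le(\frac12+o(1))\,\omega_n$.
\item[(iii)] On the uniform dataset, with $\lambda^2=2(1-p)R^2B^{-2}\log n$,
\[
\|f-\hat f_{\lambda}\|_\infty\le\big(p^p(1-p)^{1-p}+o(1)\big)\,\omega_n .
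\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.} Part (i) follows from \eqref{eq:split}, Lemma~\ref{lem:noise} and Theorem~\ref{thm:mig}. For (ii), Lemma~\ref{lem:sparse} confines the bias to a few caps. Outside them, $\hat f_+$ is accurate and the second case of \eqref{eq:est} applies. Inside them, $\hat f_-$ is accurate, and the second case can apply only if $|\hat f_--\hat f_+|\le(1+o(1))\omega_n$. The lower bounds hold because a bump of height almost $\omega_n$ at a random location cannot be detected. See Appendices~\ref{app:up} and~\ref{app:low}.\done

\begin{remark}
The limit of $\Rc_n^{\rm lin}/\Rc_n$ is $2p^p(1-p)^{1-p}$, which exceeds $1$ unless $p=\frac12$. For the ReLU NT kernel, $p=1-1/d$. One network is then optimal on the circle, and loses a factor approaching $2$ as $d$ grows. For example, with two layers and $d=2$ we have $C_\kappa=\sqrt2$ and $\Rc_n(\delta)\sim\frac12(2B^2R^2\log n/n)^{1/4}$.
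\end{remark}

\begin{remark}
\citet[Remark 2]{source} observe that their constants grow exponentially with depth when $s>1$. For the RF kernel, which has $\kappa(1)=1$ at every depth, we have $A_l\ge\beta_s\chi^{(l-2)\nu}$ with $\chi>1$. Theorem~\ref{thm:main} shows that no estimator avoids this growth.
\end{remark}

\subsection{Error Bounds without the RKHS Assumption}

\begin{theorem}\label{thm:holder}
Let $\kappa$ be an NT or RF kernel with $l\ge3$, and let $0<\alpha<q$. Put $h=(\log n/n)^{1/(2\alpha+D)}$ and $\lambda^2=nh^q$. Use the greedy dataset with parameter $\lambda$, or the uniform dataset. Under Assumption~\ref{ass} and for $\|f\|_{\Cc^\alpha}\le B$, with high probability,
\[
\|f-\hat f_\lambda\|_\infty\le C(B+R)\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d-1}},
\]
where $C$ depends only on $\kappa$, $d$ and $\alpha$.
\end{theorem}

\noindent\emph{Proof Sketch.} We show that greedy inputs are evenly spread at scale $h$. A commutator estimate then shows that the weights $w_i(x)$ concentrate near $\pm x$, so that $\sum_i|w_i(x)|$ is bounded. This allows us to bound the bias one frequency band at a time. See Appendix~\ref{app:holder}.\done

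This is the classical minimax rate \citep{stone}. For instance, a three layer ReLU network learns every Lipschitz target with uniform error $O((\log n/n)^{1/(d+1)})$. The restriction on depth is needed: for $l=2$, all but finitely many eigenvalues of one parity vanish.

\section{Discussion}

\citet{janz} determine the order of the maximal information gain for Mat\'ern and related kernels. Theorem~\ref{thm:mig} adds the leading constant for the neural kernels, and shows that greedy sampling attains it. Its proof adapts the convexity arguments of optimal design \citep{kw,wynn}. Versions of its two inequalities that average over random inputs are due to \citet{seeger} and \citet{opper}.

Uniform rates for kernel methods under RKHS or source conditions were obtained by \citet{fischer}, \citet{tuo} and \citet{cheng}, among others. We do not claim the order of $\omega_n$ as new. Exact supremum norm constants for H\"older balls go back to \citet{korostelev} and \citet{donoho}, and \citet{klemela} extended Korostelev's result to white noise on the sphere. For those balls linear estimators are asymptotically minimax. Our $\omega_n$ is the analogue of Donoho's optimal recovery value. For univariate Sobolev classes, \citet{tsybakov} found exact constants for adaptation to unknown smoothness, together with bounds on the resulting loss of efficiency. We are not aware of an earlier determination of the minimax constant at known smoothness for a Sobolev type ball, or of the gap between linear and nonlinear methods. Comparing fits at several scales is an idea of \citet{lepski}. Randomly located bumps are standard in supremum norm testing \citep{lt}.

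A bound under a source condition treats a $\Cc^\alpha$ target through its Sobolev smoothness. It then needs $\alpha>D/2$, and gives at best the exponent $(\alpha-D/2)/(2\alpha)$, which is smaller than $\alpha/(2\alpha+D)$. The work closest to Theorem~\ref{thm:holder} is \citet{hou}. They obtain the minimax uniform H\"older rate for a specially constructed wavelet kernel with random inputs, in the case corresponding to $\alpha=\nu$. They also show that equivalence with a Sobolev norm does not imply the required bias bound. Thus the known equivalence of the neural and Mat\'ern RKHSs is not enough, which is why we use the full expansion in Proposition~\ref{prop:eig}. Our commutator argument is a polynomial weight version of the method of \citet{combes}.

Like the theorem they improve, our results concern infinite width and fixed dimension. The tuning uses $B$ and $R$, or $\alpha$. The $o(1)$ term in Theorem~\ref{thm:main}(ii) decays very slowly, so \eqref{eq:est} is mainly of theoretical interest. The lower bounds make no claim about inputs chosen using earlier labels.

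\appendix

\section{General Notation and Standard Facts}\label{app:not}

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between positive constants. The constants $c,C>0$ do not depend on $n$, the target or the inputs. The geodesic distance is $\rho$, and a cap is a geodesic ball. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu$. The Laplace--Beltrami operator is $\Delta$, $\|v\|_{H^t}=\|(1-\Delta)^{t/2}v\|_2$, and $\Cc^\alpha=B^\alpha_{\infty,\infty}$. If $h=\tau^{-1/q}$, then $\tau^p=h^{-D}$ and $\tau^{p-1}=h^{2\nu}$.

Let $\phi_x=\kappa(x^\top\cdot)$ and $\tau=n/\lambda^2$. Define the following operators on $\Hc$:
\[
T=\int\phi_x\otimes\phi_x\,d\mu(x),\qquad V=I+\lambda^{-2}\sum_{i=1}^n\phi_{x_i}\otimes\phi_{x_i},\qquad\bar V=I+\tau T .
\]
The operator $T$ multiplies harmonics of degree $k$ by $\lt_k$, and $\langle v,Tv\rangle_\Hc=\|v\|_2^2$. Put
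\[
\langle v,v'\rangle_V=\langle v,v'\rangle_\Hc+\lambda^{-2}\sum_iv(x_i)v'(x_i),\qquad u_x=V^{-1}\phi_x .
\]
The normal equations of ridge regression give
\[
v(x)=\langle v,u_x\rangle_V,\quad\sigma_n(x)=\|u_x\|_V,\quad w_i(x)=\lambda^{-2}u_x(x_i),\quad e=V^{-1}f,\quad b(x)=\|u_x\|_\Hc .
\]
These identities imply \eqref{eq:split}, as well as
\begin{equation}\label{eq:basic}
\|v\|_\infty\le\bar\sigma_n\|v\|_V,\qquad\|e\|_\Hc\le\|e\|_V\le\|f\|_\Hc .
\end{equation}

We use the following standard results.
\begin{enumerate}
\item[(F1)] Sobolev embedding gives $H^{q/2}\subset\Cc^\nu$. Also, $\|v\|_{\Cc^{1/2}}\le C\|v\|_\infty^{1-1/(2\nu)}\|v\|_{\Cc^\nu}^{1/(2\nu)}$. Hence, if $\|v\|_\Hc\le1$ and $\|v\|_\infty\le r^\nu$, then
\[
|v(x)-v(x')|\le Cr^\nu(\rho(x,x')/r)^{1/2}.
\]
\item[(F2)] \citep{dai} For $\psi\in C_c^\infty(0,\infty)$, the $L^1$ norm of $\sum_k\psi(hk)N_kP_k(x^\top\cdot)$ is bounded uniformly in $h\in(0,1]$. A spherical polynomial $g$ of degree at most $N\ge1$ satisfies $\|g\|_\infty\le CN^{D/2}\|g\|_2$, and $\|(1-\Delta)^{t/2}g\|_\infty\le C_tN^t\|g\|_\infty$ for $t>0$. Every $f\in\Cc^\alpha$ is a sum of polynomials $f_j$, $j\ge0$, with $\deg f_j\le2^j$ and $\|f_j\|_\infty\le C2^{-j\alpha}\|f\|_{\Cc^\alpha}$.
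\item[(F3)] \citep{taylor} The operator $(1-\Delta)^{j/2}$ is a classical pseudodifferential operator of order $j$. Taking a commutator with a smooth function lowers the order by one. An operator of order at most $t$ is bounded from $H^{t/2}$ to $H^{-t/2}$.
\item[(F4)] \citep{tropp,minsker} Let $X_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le\varrho$ and $\sum_i\E X_i^2\preceq\Sigma$. For $\eta\ge\|\Sigma\|^{1/2}+\varrho/3$,
\[
\Pb\Big(\Big\|\sum_iX_i\Big\|>\eta\Big)\le C\,\frac{\tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{\eta^2/2}{\|\Sigma\|+\varrho\eta/3}\Big).
\]
\item[(F5)] \citep[Section 8.1]{vershynin} Suppose that a continuous centered process on a cap of radius $r$ has sub-Gaussian increments with parameter $K(\rho/r)^{1/2}$. By Dudley's inequality, its oscillation is at most $CK(1+\sqrt t)$ with probability at least $1-2e^{-t}$.
\end{enumerate}

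\section{Proof of Proposition~\ref{prop:eig}}\label{app:eig}

\paragraph{Endpoint expansions.} The function $\kappa_0$ is smooth on $(-1,1)$, and $\kappa_0(\pm(1-t))$ is a smooth function of $\sqrt t$ near $0$. By \eqref{eq:der}, the same holds for every $\kappa_s$. Integrating the expansion of $\kappa_0$ shows that the first non-integer power in $\kappa_s(1-t)$ is $(-1)^{s+1}\beta_st^{s+1/2}$. The first one in $\kappa_s(-1+t)$ is $\beta_st^{s+1/2}$.

The recursions in depth preserve this smoothness. At $+1$, we have $1-\kappa_s^{l-1}(1-t)=tG(\sqrt t)$ with $G$ smooth and $G(0)=\chi^{l-2}>0$. Its square root is therefore smooth in $\sqrt t$. Away from $+1$, the inner function $\kappa_s^{l-1}$ takes values in $[0,1)$, where $\kappa_s$ is smooth.

Substituting these expansions into the recursions shows that the first non-integer powers in $\kappa(1-t)$ and $\kappa(-1+t)$ are $c_+t^\nu$ and $c_-t^\nu$, with $|c_+|=A_l$ and $|c_-|=A_l'$. At $+1$ there are two contributions, one inherited from depth $l-1$ and one from the singularity of the outer function. Both have the sign of $\Gamma(-\nu)$, and they give the two terms of $A_l$. At $-1$ only the inherited contribution occurs. In the NT case, the non-integer powers in $\kappa_s^{l-1}$ and $\kappa_s^l$ start at $t^{\nu+1}$, so they do not affect $c_\pm$. Since $0<\kappa_s'\le\chi$ on $[0,1)$, induction gives $A_l'<A_l$ for $l\ge3$.

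\paragraph{Eigenvalues.} For non-integer $t>0$, Rodrigues' formula and $k$ integrations by parts show that the degree $k$ eigenvalue of $(1-u)^t$ is
\[
\frac{2^t\,\Gamma(D)\,\Gamma(t+D/2)}{\Gamma(D/2)\,\Gamma(-t)}\cdot\frac{\Gamma(k-t)}{\Gamma(k+t+D)} .
\]
The eigenvalue of $(1+u)^t$ has an extra factor $(-1)^k$. For $t=\nu+j$, the last ratio is the reciprocal of a monic polynomial in $k$ of degree $q+2j$.

Fix $M$. By Taylor's theorem in $\sqrt{1\mp u}$, subtracting a finite combination of the functions $(1\pm u)^{\nu+j}$ from $\kappa$ leaves a function in $C^{2M}[-1,1]$. Applying $\Delta^M$ shows that its eigenvalues are $O(k^{-2M})$. Since $M$ is arbitrary, the expansion follows. Its leading coefficients are the stated multiples of $A_l\pm A_l'$.

\paragraph{Positivity.} The Hermite expansion of the activation shows that $\kappa_s$ has nonnegative power series coefficients. The recursions preserve this property. The degree $k$ eigenvalue of $u^j$ is positive if $j-k\in\{0,2,4,\dots\}$, and zero otherwise. For $l\ge3$ we have $a_\pm>0$, so the power series of $\kappa$ has infinitely many positive coefficients of each parity. Hence every $\lt_k$ is positive.\done

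\section{Proof of Theorem~\ref{thm:mig}}\label{app:mig}

We have $N_k\sim2k^{D-1}/\Gamma(D)$. Treating each parity as a Riemann sum and using dominated convergence,
\[
\tau^{-p}\Phi(\tau)\to\frac1{\Gamma(D)}\sum_\pm\int_0^\infty t^{D-1}\log(1+a_\pm t^{-q})\,dt=C_\kappa .
\]
Both $\Phi'$ and $\Phi''$ are monotone, so this relation may be differentiated:
\begin{equation}\label{eq:Phi}
\Phi'\sim pC_\kappa\tau^{p-1},\qquad-\tau\Phi''\sim p(1-p)C_\kappa\tau^{p-1},\qquad\Phi'+\tau\Phi''\sim p^2C_\kappa\tau^{p-1}.
\end{equation}

\paragraph{Arbitrary inputs.} Let $W$ be a bounded function of $T$. By the addition theorem, $\langle\phi_x,W\phi_x\rangle_\Hc=\tr(WT)$ for every $x$. Hence $\tr(W(V-\bar V))=0$. Put $E=\bar V^{-1/2}(V-\bar V)\bar V^{-1/2}$. The inequalities $\log\det(I+E)\le\tr E$ and $(I+E)^{-1}\succeq I-E$ give
\begin{align*}
\log\det V&\le\log\det\bar V+\tr\big(\bar V^{-1}(V-\bar V)\big)=\Phi(\tau),\\
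\int\sigma_n^2\,d\mu=\tr(TV^{-1})&\ge\tr(T\bar V^{-1})-\tr\big(T\bar V^{-2}(V-\bar V)\big)=\Phi'(\tau).
\end{align*}
Since $\det V=\det(I+\lambda^{-2}\mathbf K_n)$, both inequalities of the theorem follow.

\paragraph{Greedy inputs.} The log determinant after $t$ steps is
\[
G_t=\sum_{i<t}\log(1+\bar\sigma_i^2/\lambda^2).
\]
Fix $0<\varepsilon<\theta\le1$. For $\varepsilon n\le i\le n$ we have $\bar\sigma_i^2/\lambda^2\ge\Phi'(i/\lambda^2)/\lambda^2$, and the right side is uniformly $O(\tau^p/n)=o(1)$. Summing over $i$ gives
\[
G_{\lfloor\theta n\rfloor}\ge(1-o(1))\big(\Phi(\theta\tau)-\Phi(\varepsilon\tau)\big).
\]
As $\varepsilon$ is arbitrary, $G_{\lfloor\theta n\rfloor}\ge(\theta^p-o(1))C_\kappa\tau^p$. The case $\theta=1$ proves the claim about the information gain.

For $\theta<1$, the sequence $\bar\sigma_i$ is nonincreasing, so
\[
(1-\theta)\,n\log(1+\bar\sigma_n^2/\lambda^2)\le G_n-G_{\lfloor\theta n\rfloor}\le(1-\theta^p+o(1))C_\kappa\tau^p .
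\]
The right side is $o(n)$, so $\bar\sigma_n^2/\lambda^2\to0$. It follows that $\limsup\tau^{1-p}\bar\sigma_n^2\le C_\kappa(1-\theta^p)/(1-\theta)$. Letting $\theta\uparrow1$ gives $pC_\kappa$, which matches the lower bound.\done

\section{Proofs of the Auxiliary Lemmas}\label{app:lem}

\paragraph{Proof of Lemma~\ref{lem:noise}.} By \eqref{eq:basic} and (F1),
\[
\lambda\|w(x)-w(x')\|\le\|u_x-u_{x'}\|_V=\sup_{\|v\|_V\le1}|v(x)-v(x')|\le Cr^\nu(\rho(x,x')/r)^{1/2}.
\]
Cover $S$ by $N'=O(N\eta^{-D})$ caps of radius $\eta r$. At each center $x'$, we have $|Z(x')|\le R\sqrt{2\Lc}\|w(x')\|$ except with probability $2e^{-\Lc}$. By (F5), the oscillation of $Z$ on each cap is at most $CR\sqrt{\Lc}\,\eta^{1/2}r^\nu/\lambda$, except with probability $2e^{-\Lc}$. For $x$ in that cap, $\|w(x')\|\le\|w(x)\|+C\eta^{1/2}r^\nu/\lambda$. The total failure probability is at most $4N'e^{-\Lc}\le\delta$.\done

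\paragraph{Proof of Lemma~\ref{lem:sparse}.} By (F1), if $|e(x)|>th^\nu$, then $|e|>th^\nu/2$ on the cap of radius $r=ct^2h$ around $x$, where $c\le\frac12$. Take a maximal $2r$-separated subset of $\{|e|>th^\nu\}$, with $N$ elements. The caps of radius $r$ around its points have disjoint interiors. Hence $Nr^Dt^2h^{2\nu}\le C\|e\|_2^2\le Ch^q$, which gives $N\le Ct^{-2d}$. The caps of radius $2r\le h$ cover the set.\done

We also need the following fact about uniform inputs.

\begin{lemma}\label{lem:iid}
Suppose that $\tau=n/\lambda^2\to\infty$ and $\tau^p\log n=o(n)$. For the uniform dataset, with high probability, $(1-o(1))\bar V\preceq V\preceq(1+o(1))\bar V$. In particular, $\sigma_n^2(x)\sim\Phi'(\tau)$ uniformly in $x$.
\end{lemma}

\noindent\emph{Proof.} We have $E=\sum_i(W_i-\E W_i)$, where $W_i=\lambda^{-2}(\bar V^{-1/2}\phi_{x_i})\otimes(\bar V^{-1/2}\phi_{x_i})$. Each $W_i$ has norm $\varrho=\Phi'(\tau)/\lambda^2\asymp\tau^p/n$. The operator $\Sigma=\sum_i\E W_i^2=\varrho\,\tau T\bar V^{-1}$ has norm $\asymp\varrho$ and trace $O(\varrho\tau^p)$. Apply (F4) with $\eta=C\sqrt{\varrho\log n}$, which tends to zero.\done

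\section{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:up}

Let $\tau_0=n/\lambda_0^2$ and $h=\tau_0^{-1/q}$. Then $\omega_n^2=B^2C_\kappa\tau_0^{p-1}\asymp h^{2\nu}$. We attach the indices $0,+,-$ to the quantities of the three fits, and drop the index $n$ from $\bar\sigma$. We always apply Lemma~\ref{lem:noise} conditionally on the inputs, with both of its parameters $\eta,\delta$ equal to $1/\Lambda$.

\subsection{Part (i)}

For the greedy and mixed datasets, Theorem~\ref{thm:mig} gives $\bar\sigma_0^2\le(1+o(1))pC_\kappa\tau_0^{p-1}$. In the mixed case we use that $m=o(n)$ and that adding inputs reduces the variance. For the uniform dataset the same bound holds with high probability, by Lemma~\ref{lem:iid}.

By the choice of $\lambda_0$, we have $B^2+R^2z^2/\lambda_0^2=B^2/p$. The Cauchy--Schwarz inequality and \eqref{eq:split} give
\begin{equation}\label{eq:sum}
Bb_0(x)+Rz\|w^0(x)\|\le B\bar\sigma_0/\sqrt p\le(1+o(1))\,\omega_n\qquad\text{for all }x.
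\end{equation}
Apply Lemma~\ref{lem:noise} to the whole sphere with $r=Ch$. Here
\[
\Lc=p\log\tau_0+O(\log\Lambda)=p\log n-p\Lambda+O(\log\Lambda),
\]
so $\sqrt{2\Lc}\le z$ for large $n$. Since $z\asymp\lambda_0$, with high probability
\begin{equation}\label{eq:Z0}
|Z_0(x)|\le Rz\|w^0(x)\|+C\omega_n\Lambda^{-1/2}\qquad\text{for all }x.
\end{equation}
Combining \eqref{eq:sum} and \eqref{eq:Z0} proves (i).

\subsection{Part (ii)}

\paragraph{The auxiliary fits.} Apply Lemma~\ref{lem:iid} to the last $m$ inputs. With high probability,
\begin{equation}\label{eq:coer}
V_j\succeq\tfrac12\big(I+m\lambda_j^{-2}T\big),\qquad j\in\{0,+,-\}.
\end{equation}
Fix inputs for which \eqref{eq:sum} and \eqref{eq:coer} hold. Then
\[
\bar\sigma_\pm^2\le2\Phi'(m/\lambda_\pm^2)\le C\omega_n^2\Lambda^{(1\pm1/p)(1-p)}=:r_\pm^{2\nu}.
\]
The bias of $\hat f_-$ is at most $Br_-^\nu$. By Lemma~\ref{lem:noise} and \eqref{eq:split}, the noise term of $\hat f_+$ is at most $CRz\,r_+^\nu/\lambda_+$ with high probability. Since $(1+1/p)(1-p)-1/p=-p$, we obtain
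\begin{equation}\label{eq:aux}
\|e_-\|_\infty=o(\omega_n),\qquad\|Z_+\|_\infty\le C\omega_n\Lambda^{-p/2}.
\end{equation}

\paragraph{The exceptional set.} Let
\[
S=\{x:\max(|e_0(x)|,|e_+(x)|)>h^\nu/\Lambda\}.
\]
This set depends on $f$ and the inputs, but not on the noise. By \eqref{eq:basic} and \eqref{eq:coer}, for $j\in\{0,+\}$ and some constant $K$,
\[
\|e_j\|_\Hc\le\Lambda^K,\qquad\|e_j\|_\infty\le\Lambda^Kh^\nu,\qquad\|e_j\|_2\le B\lambda_j\sqrt{2/m}\le\Lambda^Kh^{q/2}.
\]
Lemma~\ref{lem:sparse}, applied to $\Lambda^{-K}e_j$, shows that $S$ is covered by $\Lambda^{O(1)}$ caps of radius $h$. It is therefore also covered by $\Lambda^{O(1)}$ caps of radius $r_-$. Applying Lemma~\ref{lem:noise} to $S$ gives, with high probability,
\begin{equation}\label{eq:onS}
\sup_{x\in S}\big(|Z_0(x)|+|Z_-(x)|\big)\le\Lambda^{O(1)}h^\nu/\lambda_0=o(\omega_n).
\end{equation}

\paragraph{Points outside $S$.} For $x\notin S$, \eqref{eq:aux} gives $|\hat f_+(x)-f(x)|\le C\omega_n\Lambda^{-p/2}$. Together with \eqref{eq:Z0}, this yields
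\[
|\hat f_0(x)-\hat f_+(x)|\le Rz\|w^0(x)\|+C\omega_n\Lambda^{-p/2}.
\]
For large $n$ the second case of \eqref{eq:est} therefore applies. Hence $\hat f^\star(x)$ is within $\omega_n/2$ of $\hat f_+(x)$, and within $(\frac12+o(1))\omega_n$ of $f(x)$.

\paragraph{Points in $S$.} For $x\in S$, \eqref{eq:aux} and \eqref{eq:onS} give $\hat f_-(x)=f(x)+o(\omega_n)$. This settles the first case of \eqref{eq:est}. In the second case,
\begin{align*}
|\hat f_-(x)-\hat f_+(x)|&\le|f(x)-\hat f_0(x)|+|\hat f_0(x)-\hat f_+(x)|+o(\omega_n)\\
&\le Bb_0(x)+Rz\|w^0(x)\|+o(\omega_n)\le(1+o(1))\,\omega_n,
\end{align*}
by \eqref{eq:onS} and \eqref{eq:sum}. Clipping this difference at $\omega_n/2$ changes it by at most $(\frac12+o(1))\omega_n$. So $\hat f^\star(x)$ is within that distance of $\hat f_-(x)$, and hence of $f(x)$. All estimates are uniform in $x$ and $f$, which proves (ii).

\subsection{Part (iii)}

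Now $\tau=n/\lambda^2=\tau_0\,p^2/(1-p)^2$. On the event of Lemma~\ref{lem:iid}, we have $\|E\|=o(1)$. Since $\|\bar V^{-1/2}\|\le1$,
\[
\|u_x-\bar V^{-1}\phi_x\|_\Hc\le\|(I+E)^{-1}-I\|\,\|\bar V^{-1/2}\phi_x\|_\Hc=o(h^\nu).
\]
Also, $\|\bar V^{-1}\phi_x\|_\Hc^2=\Phi'(\tau)+\tau\Phi''(\tau)$. By \eqref{eq:Phi} and \eqref{eq:split}, uniformly in $x$,
\[
b(x)^2\sim p^2C_\kappa\tau^{p-1},\qquad\lambda^2\|w(x)\|^2\sim p(1-p)C_\kappa\tau^{p-1}.
\]
With the given $\lambda$, both $Bb(x)$ and $Rz\|w(x)\|$ are asymptotic to
\[
pB\sqrt{C_\kappa}\,\tau^{(p-1)/2}=p^p(1-p)^{1-p}\,\omega_n .
\]
Let $S=\{|e|>h^\nu/\Lambda\}$. The arguments for \eqref{eq:Z0} and \eqref{eq:onS} apply to this fit as well. On $S$ the error is at most $Bb(x)+o(\omega_n)$. Outside $S$ it is at most $Rz\|w(x)\|+o(\omega_n)$. This proves (iii).

In (ii) and (iii), the events required of the inputs do not depend on $f$. Fixing one realization of the inputs in these events gives the upper bounds on $\Rc_n(\delta)$ and $\Rc_n^{\rm lin}(\delta)$.\done

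\section{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:low}

\begin{lemma}\label{lem:hide}
Fix $\theta\in(0,1)$, and let the noise be $N(0,R^2)$. For large $n$ there are functions $f_\xi$, $\xi\in\Ss^{d-1}$, with $\|f_\xi\|_\Hc\le B$ and $f_\xi(\xi)\ge\theta^2\omega_n$, for which the following holds. For any deterministic inputs there is a probability measure $\Pi$ on the sphere such that the total variation distance between $\Pb_0$ and $\int\Pb_{f_\xi}\,d\Pi(\xi)$ is $o(1)$, uniformly in the inputs.
\end{lemma}

\noindent\emph{Proof.} We first construct the bumps. Let $\tau=\tau_0$ and $h=\tau^{-1/q}$. The function $\bar g=\bar V^{-1}\phi_\xi$ satisfies
\[
\bar g(\xi)=\Phi'(\tau),\qquad\|\bar g\|_\Hc^2=\Phi'(\tau)+\tau\Phi''(\tau),\qquad\|\bar g\|_2^2=-\Phi''(\tau).
\]
Take $\psi\in C_c^\infty(0,\infty)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/M,M]$. Define
\[
g_\xi(x)=\frac1\tau\sum_k\psi(hk)\,\frac{a_\pm}{a_\pm+(hk)^q}\,N_kP_k(\xi^\top x),
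\]
where the sign is that of $(-1)^k$. A parity with $a_\pm=0$ contributes nothing, so $g_\xi\in\Hc$ for large $n$.

After rescaling, $g_\xi(\xi)$, $\|g_\xi\|_\Hc^2$ and $\|g_\xi\|_2^2$ are Riemann sums. Their limiting integrands are those of $\bar g$, multiplied by $\psi$, $\psi^2$ and $\psi^2$ respectively. Their ratios to the three quantities for $\bar g$ therefore converge to limits that are at most $1$, and these limits tend to $1$ as $M\to\infty$. Taking even and odd parts in (F2) also gives $\|g_\xi\|_1\le C_M/\tau$.

Put $f_\xi=\theta B(p^2C_\kappa\tau^{p-1})^{-1/2}g_\xi$, with $M$ fixed and large. By \eqref{eq:Phi}, for large $n$ we have $\|f_\xi\|_\Hc\le B$ and $f_\xi(\xi)\ge\theta^2\omega_n$. Moreover,
\[
n\|f_\xi\|_2^2\le(\theta^2+o(1))\,2pR^2\log n,\qquad n\|f_\xi\|_1^2\le C\lambda_0^2\tau^{-p}=n^{-p+o(1)}.
\]

We next choose $\Pi$. Let $v_\xi=(f_\xi(x_i)/R)_{i\le n}$. Since $f_\xi(x)=f_x(\xi)$, any inputs satisfy
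\[
\int\|v_\xi\|^2d\mu(\xi)\le(\theta^2+o(1))\,2p\log n,\qquad\iint|v_\xi^\top v_{\xi'}|\,d\mu(\xi)\,d\mu(\xi')\le n^{-p+o(1)}.
\]
By Markov's inequality, the set $\{\xi:\|v_\xi\|^2\le2\theta p\log n\}$ has measure at least $1-\theta-o(1)$. Let $\Pi$ be the uniform distribution on this set.

Finally we bound the distance. Let $L_\xi=d\Pb_{f_\xi}/d\Pb_0$. Fix $\theta'\in(\theta,1)$, and put $Q=n^{\theta'p}$ and $\tilde L_\xi=L_\xi1\{L_\xi\le Q\}$. Let $L$ and $\tilde L$ be the averages of $L_\xi$ and $\tilde L_\xi$ under $\Pi$. Under $\Pb_{f_\xi}$, the variable $\log L_\xi$ is normal with mean $\|v_\xi\|^2/2$ and variance $\|v_\xi\|^2$. Hence
\[
\E_0\tilde L=\int\Pb_{f_\xi}(L_\xi\le Q)\,d\Pi(\xi)\to1.
\]
For $Q\ge2$,
\[
\E_0[\tilde L_\xi\tilde L_{\xi'}]\le\min\big(Q,e^{v_\xi^\top v_{\xi'}}\big)\le1+Q\,|v_\xi^\top v_{\xi'}| .
\]
Thus $\E_0\tilde L^2\le1+Qn^{-p+o(1)}=1+o(1)$, and $\tilde L\to1$ in $L^2(\Pb_0)$. We conclude that
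\[
\E_0|L-1|\le\E_0(L-\tilde L)+\E_0|\tilde L-1|\to0 .
\]
\done

\paragraph{Arbitrary estimators.} Suppose that an estimator has error at most $r<\theta^2\omega_n/2$ with probability at least $1-\delta$, for every $f$ in the ball. Consider the event $\{\|\hat f\|_\infty>r\}$. Its probability is at most $\delta$ under $\Pb_0$. It is at least $1-\delta$ under each $\Pb_{f_\xi}$, because $f_\xi(\xi)-r>r$. Since $\delta<\frac12$, this contradicts Lemma~\ref{lem:hide} for large $n$. Letting $\theta\uparrow1$ gives $\Rc_n(\delta)\ge(\frac12-o(1))\omega_n$.

\paragraph{Linear estimators.} Suppose that a linear estimator has error at most $r$ with probability at least $1-\delta>\frac12$ on the ball. Each $\hat f(x)$ is symmetric about its mean, so the bias is at most $r$ on the ball. By linearity,
\[
|\E_f\hat f(x)-f(x)|\le r\|f\|_\Hc/B\qquad\text{for all }f\in\Hc\text{ and all }x.
\]
Fix $t>0$ and apply Lemma~\ref{lem:hide} with radius $tB$. By \eqref{eq:omega}, this replaces $\omega_n$ by $t^p\omega_n$. Under $\Pb_{f_\xi}$, we then have $\hat f(\xi)\ge\theta^2t^p\omega_n-tr$ with probability at least $\frac12$.

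If $\theta^2t^p\omega_n-tr>r$, the event $\{\|\hat f\|_\infty>r\}$ has probability at least $\frac12$ under the mixture and at most $\delta$ under $\Pb_0$. This is impossible for large $n$. Hence
\[
r\ge\theta^2\,\omega_n\,\frac{t^p}{1+t}.
\]
For $t=p/(1-p)$ the last factor equals $p^p(1-p)^{1-p}$. Letting $\theta\uparrow1$ completes the proof.\done

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

Here $l\ge3$, so $\Hc=H^{q/2}$ with equivalent norms. We have $\tau=h^{-q}$. Both $\tau$ and $n/\tau^p=nh^D$ are at least a positive power of $n$.

\subsection{The Inputs Are Evenly Spread}

\begin{lemma}\label{lem:design}
For large $n$ the greedy dataset has the following properties. The uniform dataset has them with high probability.
\begin{enumerate}
\item[(a)] $\bar\sigma_n\le Ch^\nu$.
\item[(b)] $\|v\|_2^2\le Ch^q\|v\|_V^2$ for all $v\in\Hc$.
\item[(c)] Every cap of radius $h$ contains at most $Cnh^D$ inputs, counted with multiplicity.
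\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For uniform inputs, (a) and (b) follow from Lemma~\ref{lem:iid}. Property (c) follows from the Chernoff bound and a union bound over $O(h^{-D})$ caps of radius $2h$. For greedy inputs, (a) follows from Theorem~\ref{thm:mig}. It remains to prove (b) and (c) in that case.

\emph{Property (b).} Let $r=Mh$ for a large constant $M$, and cover the sphere by caps $U_a$ of radius $r$ whose doubles have bounded overlap. Choose smooth functions $0\le\zeta_a\le1$, equal to $1$ on $U_a$ and supported in its double, with $|\nabla^j\zeta_a|\le C_jr^{-j}$. For $t\ge0$,
\[
\sum_a\|\zeta_av\|_{H^t}^2\le C_t\|(r^{-2}-\Delta)^{t/2}v\|_2^2 .
\]
For integer $t$ this follows from the Leibniz rule. For other $t$ it follows by interpolating the map $v\mapsto(\zeta_av)_a$. Taking $t=q/2$, and using bounded overlap for the data term, gives
\[
\sum_a\|\zeta_av\|_V^2\le C\big(\|v\|_V^2+r^{-q}\|v\|_2^2\big).
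\]
By (a) and \eqref{eq:basic},
\[
\|v\|_2^2\le Cr^D\sum_a\|\zeta_av\|_\infty^2\le Cr^Dh^{2\nu}\sum_a\|\zeta_av\|_V^2\le CM^Dh^q\|v\|_V^2+CM^{-2\nu}\|v\|_2^2 .
\]
The constants do not depend on $M$. Choosing $M$ large absorbs the last term.

\emph{Property (c).} Let $h_t=(t/\lambda^2)^{-1/q}$, so that $h_t\ge h$ for $t\le n$. Let $t_0=\lceil n^{1-c}\rceil$ with $c>0$ small. Theorem~\ref{thm:mig} applies to every sequence $t=t_n\in[t_0,n]$. Hence, uniformly on this range,
\[
\bar\sigma_t^2\asymp h_t^{2\nu}=o(\lambda^2).
\]
Fix $0\le t<t'\le n$ with $t'\ge t_0$, and a cap $U$ of radius $\varepsilon h$. Suppose that $N$ indices $i\in(t,t']$ have $x_i\in U$, and put $Y=Nh_{t'}^{2\nu}/\lambda^2$. Let $V_t$ be the operator $V$ after $t$ steps. Let $G$ be the Gram matrix of the vectors $V_t^{-1/2}\phi_{x_i}$ for these $N$ indices.

By the chain rule, $\log\det(I+\lambda^{-2}G)$ is a sum of $N$ terms $\log(1+v_i/\lambda^2)$. Here $v_i$ is the posterior variance at $x_i$ given a subset of the first $i-1$ observations. The greedy rule gives $v_i\ge\bar\sigma_{i-1}^2\ge\bar\sigma_{t'}^2$. Therefore $\log\det(I+\lambda^{-2}G)\ge cY$.

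On the other hand, $\Hc\subset\Cc^\nu$. By Taylor's theorem, all $\phi_x$ with $x\in U$ lie within $C(\varepsilon h)^\nu$ of a subspace of bounded dimension. This subspace is spanned by the derivative functionals of order less than $\nu$ at the center of $U$. The contraction $V_t^{-1/2}$ preserves this approximation property. Projecting orthogonally, we get $G=G_1+G_2$ with $G_1,G_2\succeq0$, where
\[
\operatorname{rank}G_1\le C,\qquad\tr G_1\le N\bar\sigma_t^2,\qquad\tr G_2\le CN(\varepsilon h)^{2\nu}.
\]
Since $\log\det(I+\lambda^{-2}G)\le\log\det(I+\lambda^{-2}G_1)+\lambda^{-2}\tr G_2$, we obtain
\[
cY\le C\log\big(1+Y\bar\sigma_t^2/h_{t'}^{2\nu}\big)+C\varepsilon^{2\nu}Y .
\]
Fix $\varepsilon$ small enough to absorb the last term. Then $Y\le C$ if $t_0\le t<t'\le2t$, and $Y\le C\log n$ if $(t,t')=(0,t_0)$.

Finally, $N=Y\,nh^D(t'/n)^{1-p}$. Summing over the block $(0,t_0]$ and the dyadic blocks of $(t_0,n]$ shows that $U$ contains $O(nh^D)$ inputs. A cap of radius $h$ is covered by a bounded number of such caps $U$.\done

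\subsection{The Weights Are Localized}

Let $\Ac$ multiply harmonics of degree $k$ by $1/\lt_k$. Then $\langle v,v'\rangle_\Hc=\int(\Ac v)v'\,d\mu$, with the integral understood as a duality pairing. Let $Jv(x)=v(-x)$, which acts as $(-1)^k$ in degree $k$. Inverting the two expansions of Proposition~\ref{prop:eig} gives
\begin{equation}\label{eq:A}
\Ac=\Ac_0+\Ac_1J+\Ac_2 .
\end{equation}
Here $\Ac_0$ and $\Ac_1$ are linear combinations of $(1-\Delta)^{j/2}$, $1\le j\le q$, and $\Ac_2$ is a multiplier by a bounded sequence.

\begin{lemma}\label{lem:loc}
Under the conclusions of Lemma~\ref{lem:design}, every $x$ satisfies $\sum_i|w_i(x)|\le C$ and $\|u_x\|_1\le Ch^q$.
\end{lemma}

\noindent\emph{Proof.} Fix $x$ and write $u=u_x$. Let $\varphi(\xi)$ be any entry of the matrix $\xi\xi^\top-xx^\top$. Then $\varphi(x)=0$. As $\varphi$ is even, multiplication by $\varphi$ commutes with $J$.

Let $\Ac^{(0)}=\Ac$ and $\Ac^{(i)}=\Ac^{(i-1)}\varphi-\varphi\Ac^{(i-1)}$. These operators do not depend on $x$, since constants drop out of commutators. The commutators of $\Ac_2$ are bounded on $L^2$. By \eqref{eq:A} and (F3), for $1\le i\le q$,
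\begin{equation}\label{eq:comm}
\Big|\int(\Ac^{(i)}v)v'\,d\mu\Big|\le C\|v\|_{H^{(q-i)/2}}\|v'\|_{H^{(q-i)/2}}\le Ch^i\|v\|_V\|v'\|_V .
\end{equation}
The last step uses $\|v\|_{H^{(q-i)/2}}\le\|v\|_2^{i/q}\|v\|_{H^{q/2}}^{1-i/q}$ and property (b).

Let $1\le j\le q$ and $v=\varphi^ju$. We have $\langle u,\varphi^jv\rangle_V=(\varphi^jv)(x)=0$. Subtracting this from $\langle\varphi^ju,v\rangle_V$ cancels the data terms, so
\[
\|v\|_V^2=\int\big((\Ac\varphi^j-\varphi^j\Ac)u\big)\,v\,d\mu=\sum_{i=1}^j(-1)^{i+1}\binom ji\int\big(\Ac^{(i)}\varphi^{j-i}u\big)\,v\,d\mu .
\]
By \eqref{eq:comm}, $\|\varphi^ju\|_V\le C\sum_{i=1}^jh^i\|\varphi^{j-i}u\|_V$. Since $\|u\|_V=\sigma_n(x)\le Ch^\nu$, induction gives
\[
\|\varphi^qu\|_V\le Ch^{q+\nu}.
\]

The squares of the $d^2$ functions $\varphi(\xi)$ sum to $2\sin^2\rho(x,\xi)$. Put $W(\xi)=1+(h^{-1}\sin\rho(x,\xi))^{2q}$. The preceding bounds and property (b) give
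\[
\sum_iW(x_i)u(x_i)^2\le C\lambda^2h^{2\nu},\qquad\int Wu^2\,d\mu\le Ch^{q+2\nu}.
\]
Since $2q>D$, we have $\int W^{-1}d\mu\le Ch^D$. Property (c) gives $\sum_iW(x_i)^{-1}\le Cnh^D$ in the same way. By the Cauchy--Schwarz inequality, $\|u\|_1\le Ch^q$ and
\[
\sum_i|w_i(x)|=\lambda^{-2}\sum_i|u(x_i)|\le C(nh^q/\lambda^2)^{1/2}=C .
\]
\done

\subsection{Bias and Noise}

For a continuous function $g$, let $\mathcal B_x(g)=g(x)-\sum_iw_i(x)g(x_i)$. Lemma~\ref{lem:loc} gives $|\mathcal B_x(g)|\le C\|g\|_\infty$.

Suppose now that $g$ is a polynomial of degree at most $2^j$. By \eqref{eq:A} and (F2), $\|\Ac g\|_\infty\le C2^{jq}\|g\|_\infty$. For the term $\Ac_2$ we use $\|\Ac_2g\|_\infty\le C2^{jD/2}\|g\|_2$. Hence, by Lemma~\ref{lem:loc},
\[
|\mathcal B_x(g)|=|\langle g,u_x\rangle_\Hc|\le\|\Ac g\|_\infty\|u_x\|_1\le C(2^jh)^q\|g\|_\infty .
\]
Decompose $f=\sum_jf_j$ as in (F2). Since $0<\alpha<q$,
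\[
|\mathcal B_x(f)|\le CB\sum_{j\ge0}2^{-j\alpha}\min\{1,(2^jh)^q\}\le CBh^\alpha .
\]
Finally, Lemma~\ref{lem:noise} with $r=Ch$, $\eta=\frac12$ and $\delta=1/n$ gives, with high probability,
\[
\|Z\|_\infty\le CR\sqrt{\log n}\;\frac{h^\nu}{\lambda}=CR\sqrt{\frac{\log n}{nh^D}}=CRh^\alpha .
\]
As $f(x)-\hat f_\lambda(x)=\mathcal B_x(f)-Z(x)$, the theorem follows.\done

\end{document}
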